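# The Price of Laziness in Deep ResNets: Sample Complexity Across the Phase Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training dynamics of deep residual networks (ResNets) has two deterministic large-depth limits. One has *maximal local updates* (MLU). The other is the *lazy ODE*, in which every block is linearized. The hidden states evolve in both limits, and neither is a kernel method. We prove that they nevertheless differ in what they can learn. For completing a rank-one tensor of even order $k$ and side $q$, with sign augmentation and standard smooth activations, the best-tuned MLU limit needs $\Theta(q)$ samples. The best-tuned lazy ODE needs $q^{k/2}$ samples, up to logarithmic factors, and rotation-invariant kernels need $\Omega(q^k)$. When $k$ grows, the gap between the two limits is exponential in the input dimension. The lower bound is unconditional and holds for every training time, learning-rate schedule and embedding dimension. It follows from a structure theorem valid for all datasets: the lazy ODE cannot distinguish inputs that the two-dimensional Weisfeiler–Leman test, run on the Gram matrix of the data, does not distinguish. We also give a task on which the lazy ODE can only memorize, while an MLU ResNet of polynomial size, even with one unit per block, generalizes after two gradient steps.

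## 1 Introduction

Training a very deep ResNet requires a rule for scaling its residual branches, and large-depth limits sort these rules into a few regimes. Consider $L$ blocks of $M$ units with branch multiplier $\alpha/(LM)$. Chizat (2025) showed that $LM$ acts as the width of such a network, and found two deterministic limits. If $\alpha=\Theta(1)$, each block remains nonlinear in its weights, which is the MLU regime. If $1\ll\alpha\ll\sqrt{LM}$, each block is linearized around its initialization, which is the lazy ODE regime.

A phase diagram of this kind is meant to guide a choice, and experiments favor MLU (Dey et al., 2025). The usual arguments against lazy training do not explain this preference, because they are lower bounds for kernel methods. In the lazy ODE, the hidden states move by order one, the tangent kernel evolves, and infinitely many nonlinear maps are composed. Depth might therefore make up for whatever a linearized block loses. This raises a basic question.

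> *Can a deep ResNet learn something in the MLU regime that it cannot learn in the lazy ODE regime, however long it is trained and however it is tuned?*

We show that it can, and we determine the size of the gap on a classical problem. The reason is algebraic. The lazy ODE closes on inner products between *pairs* of hidden or backward states, and it updates them by summing over a third input. It can thus only examine three inputs at a time. In the MLU regime, each unit responds nonlinearly to its projections on all the training inputs.

### 1.1 Summary of contributions

1. Theorem 1 bounds the lazy ODE by the two-dimensional Weisfeiler–Leman test, for every dataset and at all training times.

2. Theorem 2 gives the sample complexity of both limits on rank-one tensor completion with sign augmentation. For fixed even $k$ and GELU, SiLU or softplus activation, the picture is as follows.

| Regime | Number of samples |
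|---|---|
| Lazy kernel | $\Omega(q^k)$ |
| Lazy ODE | $q^{k/2}$, up to logarithmic factors |
| MLU | $\Theta(q)$ |

3. Theorem 3 gives a separation in which the MLU network is finite and of polynomial size.

**Organization.** Section 2 defines the models, and Sections 3 and 4 state the results. Sections 5 and 6 contain the proofs for the lazy ODE and MLU regimes. The appendix proves that finite ResNets converge to the two limits in our setting.

### 1.2 Related work

**Large-depth limits.** The linearization of residual blocks was noticed by Yang et al. (2023) and Bordelon et al. (2023), and avoiding it motivates CompleteP (Dey et al., 2025). After Chizat (2025), the MLU limit was extended to growing embedding dimension and its rates were refined (Chaintron et al., 2026a,b; Gibson and Reisinger, 2026). These are approximation results, and Chaintron et al. (2026b) stress that the name MLU carries no claim about the quality of the features. Barboni et al. (2022) study the training loss of ODE models with kernel blocks. We know of no earlier statistical separation between the two limits.

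**Limits of lazy training.** Separations between neural networks and fixed kernels are well established (Bach, 2017; Allen-Zhu and Li, 2019; see also Chizat et al., 2019). Lippl and Stachenfeld (2024) study kernels on compositional inputs similar to ours. These bounds do not apply to the lazy ODE. Bounds based on rotation equivariance (Abbe and Boix-Adserà, 2022) apply to both regimes, so they cannot separate them.

**Weisfeiler–Leman lower bounds.** Coherent algebras go back to Weisfeiler and Leman (1968); see also Higman (1987). The associated test measures the expressivity of graph architectures built from matrix products (Maron et al., 2019). Here it constrains a *training algorithm*, and the architecture is the same in both regimes. Our hard instances use the parity mechanism of Cai et al. (1992). We analyze them with the width method of Ben-Sasson and Wigderson (2001), Grigoriev (2001) and Schoenebeck (2008).

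**Tensor completion.** Sum-of-squares and unfolding methods need about $q^{k/2}$ entries (Barak and Moitra, 2016; Montanari and Sun, 2018). Related unfolding estimators appear for multi-index models (Damian et al., 2025). Computationally expensive estimators need only $O(q)$ entries (Ghadermarzy et al., 2019). We show that gradient descent on a ResNet has one exponent or the other, depending on its residual scale.

## 2 ResNets and their two large-depth limits

### 2.1 Training dynamics of ResNets

Fix $D\ge d+1$. Inputs lie in $\mathbb R^d\subset\mathbb R^D$, and the readout is a unit vector $e\perp\mathbb R^d$. With $\phi(h,(u,v))=v\rho(u\cdot h)$, the ResNet is

$$
\hat h^0(x)=x,\qquad \hat h^\ell(x)=\hat h^{\ell-1}(x)+\frac{\alpha}{LM}\sum_{j=1}^M\phi\big(\hat h^{\ell-1}(x),(u^{j,\ell},v^{j,\ell})\big),\qquad \hat f(x)=\beta\, e\cdot\hat h^L(x).
$$

The units are initialized with independent copies $\xi^{j,\ell}$ of $\xi=(u,v)\sim\mathcal N(0,\sigma_u^2I_D)\otimes\mathcal N(0,\sigma_v^2I_D)$.

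Step $t$ of gradient descent (GD) uses the loss $\frac12\sum_x\omega_t(x)(\hat f(x)-y(x))^2$, where the probability vector $\omega_t$ describes the batch. The learning rates for $u$ and $v$ are $\eta_{u,t}LM/\alpha^2$ and $\eta_{v,t}LM/\alpha^2$.

A **recipe** is a choice of $\sigma_u,\sigma_v\ge0$, of $\beta>0$, of a number of steps $T$, of rates $\eta_{u,t},\eta_{v,t}\ge0$, and of batches. The following is assumed throughout.

> **Assumption 1 (Regularity).** The activation $\rho$ is smooth, and each of its derivatives of order at least one is bounded.

### 2.2 Training dynamics of the limit models

Write the weights of a unit as $\xi+\zeta/\alpha$, and let

$$
\phi_\iota(h,\xi,\zeta)=\int_0^1D_2\phi(h,\xi+r\iota\zeta)\,\zeta\,dr,
$$

so that $\alpha\phi(h,\xi+\zeta/\alpha)=\alpha\phi(h,\xi)+\phi_{1/\alpha}(h,\xi,\zeta)$. For $s\in[0,1]$, set $\zeta_0(s)=0$ and define

$$
\begin{aligned}
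F_t(s,h)&=\mathbf E\,\phi_\iota(h,\xi,\zeta_t(s)),\\
\partial_sh_t&=F_t(s,h_t),\qquad h_t(0,x)=x,\qquad f_t(x)=\beta\,e\cdot h_t(1,x),\\
\partial_sb_t&=-D_hF_t(s,h_t)^\top b_t,\qquad b_t(1,x)=\beta(f_t(x)-y(x))\,e,\\
\zeta_{t+1}&=\zeta_t-\operatorname{diag}(\eta_{u,t},\eta_{v,t})\sum_x\omega_t(x)\,D_2\phi\big(h_t(s,x),\xi+\iota\zeta_t\big)^\top b_t(s,x).
\end{aligned}
$$

The **MLU limit** is the case $\iota=1$, and the **lazy ODE** is the case $\iota=0$. These are the Mean ODE and the Tangent ODE of Chizat (2025). By induction, $\zeta_t$ is polynomially bounded in $\xi$, and $F_t$ is continuous in $s$ and smooth with linear growth in $h$. Both dynamics are thus well defined.

**Proposition 2.1.** *Fix a finite training set, a recipe and an input $x$. Let $L\to\infty$, with $M=M_L\ge1$ arbitrary. If $\alpha=1$, then $\hat f_T(x)$ converges in probability to the MLU prediction. If $\alpha\to\infty$ and $\alpha/\sqrt{LM}\to0$, it converges in probability to the lazy ODE prediction.*

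This is a qualitative version of the limit theorems of Chizat (2025). Their hypotheses do not cover our setting, so we prove it in the appendix.

For $\iota=0$ the drift is linear in $\zeta$, and the update becomes

$$
F_t(s,h)=-\sum_{r<t}\sum_{x'}\omega_r(x')\,K_r\big(h,h_r(s,x')\big)\,b_r(s,x'),\tag{1}
$$

$$
K_r(h,h')=\eta_{v,r}\,\mathbf E[\rho(u\cdot h)\rho(u\cdot h')]+\eta_{u,r}\,\sigma_v^2\,(h\cdot h')\,\mathbf E[\rho'(u\cdot h)\rho'(u\cdot h')].
$$

These kernels are *rotation invariant*: $K_r(Oh,Oh')=K_r(h,h')$ for every orthogonal $O$.

## 3 A structure theorem for the lazy ODE regime

Let $X\subset\mathbb R^d$ be a finite set containing the training inputs and any test inputs of interest. Let $y_{\rm tr}$ equal the label on training inputs and zero elsewhere.

A **coherent algebra** is a linear space $\mathcal A\subset\mathbb R^{X\times X}$ that contains the identity $I$ and the all-ones matrix $J$, and is closed under transposition, matrix products and entrywise products.

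> **Theorem 1 (Weisfeiler–Leman bound).** Let $\mathcal A$ be a coherent algebra containing the Gram matrix $(x\cdot x')_{x,x'\in X}$, the matrix $\operatorname{diag}(y_{\rm tr})$ and all the matrices $\operatorname{diag}(\omega_t)$. Then the lazy ODE satisfies $\operatorname{diag}(f_t)\in\mathcal A$ for every $t$.

- The two-dimensional Weisfeiler–Leman test computes the smallest such algebra. Two inputs to which it gives the same color therefore receive the same prediction forever, even if no symmetry of the data exchanges them.
- The proof only uses (1) and the smoothness and rotation invariance of the kernels. It applies to any differentiable loss.

## 4 Sample complexity of tensor completion

### 4.1 The learning problem

Let $k,q\ge2$ and $d=kq$. Index the coordinates of $\mathbb R^d$ by the set of *variables* $V=[k]\times[q]$, and write $x^{(j)}\in\mathbb R^q$ for the $j$-th block of $x$. A *cell* is a set $S\subset V$ with one variable in each block. Its indicator vector is $x_S$.

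For $z\in\{\pm1\}^k$, let $zx$ be $x$ with block $j$ multiplied by $z_j$. Let $\chi(z)=\prod_jz_j$ and $X_S=\{zx_S:z\in\{\pm1\}^k\}$. We write $\mathbf E_z$ for the uniform average over $z$. For an unknown $w\in\{\pm1\}^d$, the target is

$$
y(x)=\prod_{j=1}^k w^{(j)}\cdot x^{(j)}.
$$

The *design* consists of $n\ge1$ independent uniform cells $S_1,\dots,S_n$. Observing $y(x_{S_i})$ means observing one entry of the tensor $w^{(1)}\otimes\dots\otimes w^{(k)}$.

The learner augments the data with the known symmetry $y(zx)=\chi(z)y(x)$, so the training set is $\bigcup_iX_{S_i}$. A batch is a set of indices $i$, and $\omega_t$ is the average of the uniform measures on the corresponding sets $X_{S_i}$.

The risk is $R(f)=\mathbf E_{S}\mathbf E_z(f-y)^2(zx_S)$ for a uniform cell $S$. The zero predictor has risk $1$.

**Lemma 4.1 (Symmetry).** *In both limits, $f_t=c(S)\,y$ on $X_S$, where the number $c(S)$ does not depend on $w$. It vanishes if $S$ contains a variable absent from the design.*

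*Proof.* Let $O$ be orthogonal, with $O\mathbb R^d=\mathbb R^d$ and $Oe=\pm e$. The initialization is invariant under $O$. Hence replacing each training pair $(x,y)$ by $(Ox,\pm y)$ transforms both passes by $O$ and replaces $f_t$ by $\pm f_t\circ O^{-1}$. For finite ResNets, the same holds in law.

Let $\tilde z$ act as $z$ on $\mathbb R^d$ and as $\chi(z)$ on $e$. It preserves every batch, so $f_t(zx)=\chi(z)f_t(x)$. The map $\operatorname{diag}(w)$ reduces any $w$ to $w=\mathbf 1$. Finally, flipping an absent variable preserves the training set, and hence $f_t$, but it changes the sign of $y$ on the cells containing that variable. ∎

We take $w=\mathbf 1$ in all proofs.

Let $R^*_{\rm MLU}$ and $R^*_{\rm lazy}$ be the infima of $R(f_T)$ over all recipes, for a given design. By Lemma 4.1, the risk of a recipe does not depend on $w$. This tuning can therefore use the unlabeled design, but it cannot leak labels.

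### 4.2 Separation theorem

> **Assumption 2 (ReLU-like activation).** The functions $\rho(t)-\max(t,0)$ and $t\rho'(t)-\rho(t)$ are bounded in absolute value by some $B_0$.

> **Theorem 2 (Sample complexity of the two limits).**
>
> **(i)** If $n\le\big(q/(96\log_2q)\big)^{k/2}$, then
> $$\mathbf E\,R^*_{\rm lazy}\ge1-\Big(\frac{24\log_2q}{q}\Big)^{k/2}\ge1-2^{-k}.$$
>
> **(ii)** Suppose $\rho'(0)\rho^{(k)}(0)\ne0$. For each $\delta>0$ there is $C_0=C_0(k,\delta)$ such that $\mathbf E\,R^*_{\rm lazy}\le\delta$ whenever $n\ge C_0\,q^{k/2}\log q$. Two GD steps suffice.
>
> **(iii)** If $k$ is even and Assumption 2 holds, then
> $$1-\frac nq\le\mathbf E\,R^*_{\rm MLU}\le128\sqrt{\frac{k^3q}{n}}.$$
> This remains true if recipes are restricted to $\sigma_v>0$, or to $\sigma_v=0$.

- GELU, SiLU and softplus satisfy all the hypotheses for every even $k$.
- With $q=2^{12}$ and $d=kq\to\infty$, the lazy ODE needs more than $3^{k/2}$ labeled cells, while $O(k^3)$ suffice in the MLU regime. Each cell is augmented to $2^k$ inputs in both cases.
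- The two restrictions in (iii) correspond to the critical and subcritical MLU phases of Chizat (2025).
- Kernel GD from zero, with a rotation-invariant kernel, has $c(S)=0$ on every unobserved cell. Indeed, a training cell $A\neq S$ has a variable outside $S$. Flipping it pairs up points of $X_A$ with equal kernel values and opposite residuals. The risk is thus at least $1-n/q^k$.

**Proof idea.** For (i), we build sign changes that are consistent on any three cells, preserve the training labels and reverse the test label. They need not come from a global symmetry, but by Theorem 1 the lazy ODE behaves as if they did. For (ii), the second gradient step writes a product of two tensor unfoldings into the drift, and the forward pass then runs power iteration along the depth. For (iii), the $LM$ units search in parallel, and those that correlate best with the labels outgrow the others.

### 4.3 A separation at polynomial size

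The proof of Theorem 2(iii) relies on rare units and gives no polynomial bound on $LM$. This is expected, since $q^{k/2}$ is the conjectured threshold for efficient noise-tolerant algorithms (Barak and Moitra, 2016). For a different distribution of cells, polynomial size is enough.

> **Theorem 3 (Separation at polynomial size).** Let $k=3$ and identify $[q]$ with $\mathbb F_2^r$. Draw the training and test cells uniformly from the $q^2$ cells $(a_1,a_2,a_3)$ with $a_1+a_2+a_3=0$.
>
> **(i)** For every activation, design and recipe, the lazy ODE predicts $0$ on every unobserved cell of this family. Its risk is at least $1-n/q^2$.
>
> **(ii)** Let $\rho=\sin$ and $\delta>0$. There is $C_0$ such that, for all large $q$ and $n=\lceil C_0q^{5/3}\rceil$, some two-step recipe that does not depend on the design satisfies
> $$\mathbf P\big(|\hat f_2(x)-y(x)|>\delta\big)\le\delta$$
> for $\alpha=1$ and all $L,M$ with $LM\ge q^{23}$. The probability is over the design, the initialization and the test input.

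The exponent $23$ is not optimized. The mechanism is already visible for $q=2$, in $\mathbb R^6$. Given three of the four cells, the lazy ODE predicts zero on the fourth, while the MLU limit can predict it to any accuracy, by (8) below.

**Remark 4.1 (Scope).** The lower bounds use the sign augmentation, and we do not know whether they hold without it. They concern GD with a recipe held fixed as $L\to\infty$. They do not cover coordinatewise optimizers or the stochastic boundary $\alpha=\Theta(\sqrt{LM})$. The upper bounds use tuned, step-dependent learning rates.

## 5 Proofs for the lazy ODE regime

### 5.1 Proof of Theorem 1

By polynomial interpolation, $\mathcal A$ is closed under arbitrary entrywise functions of several of its elements. Let $\mathcal V$ be the linear space of maps $H:X\to\mathbb R^D$ of the form

$$
H(x)=\sum_{x'}P(x,x')\,x'+a(x)\,e,\qquad P\in\mathcal A,\quad\operatorname{diag}(a)\in\mathcal A.
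$$

Write $G$ for the Gram matrix and $\circ$ for the entrywise product. The space $\mathcal V$ has two closure properties.

**(a)** If $P\in\mathcal A$ and $H\in\mathcal V$, then $PH\in\mathcal V$. This holds because $\operatorname{diag}(Pa)=I\circ(P\operatorname{diag}(a)J)\in\mathcal A$.

**(b)** If $H,H'\in\mathcal V$ and $\kappa$ is a rotation-invariant function, then $\big(\kappa(H(x),H'(x'))\big)_{x,x'}\in\mathcal A$. Indeed, the matrix of inner products is $PGP'^\top+\operatorname{diag}(a)J\operatorname{diag}(a')\in\mathcal A$. Taking diagonals and multiplying by $J$ shows that the matrices with entries $|H(x)|^2$ and $|H'(x')|^2$ are also in $\mathcal A$. The value of $\kappa$ is a function of these three entries.

Assume that $h_r(s,\cdot)$ and $b_r(s,\cdot)$ lie in $\mathcal V$ for all $r<t$ and all $s$. Here $b_r$ is defined on all of $X$ using $y_{\rm tr}$.

By (1), (a) and (b), the vector field of the forward equation, viewed on $(\mathbb R^D)^X$, maps $\mathcal V$ into $\mathcal V$. It is locally Lipschitz, and the initial condition lies in $\mathcal V$. By uniqueness, $h_t(s,\cdot)\in\mathcal V$ for all $s$. Hence $\operatorname{diag}(f_t)\in\mathcal A$ and $b_t(1,\cdot)\in\mathcal V$.

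The gradient $\nabla_1K_r(h,h')$ is fixed by every orthogonal map that fixes $h$ and $h'$. It thus equals $\kappa_rh+\kappa_r'h'$, and the coefficients of minimal norm are rotation-invariant functions of $(h,h')$. The backward equation reads

$$
\partial_sb_t(x)=\sum_{r<t}\sum_{x'}\omega_r(x')\,\big(b_t(x)\cdot b_r(x')\big)\,\big[\kappa_r\,h_t(x)+\kappa'_r\,h_r(x')\big],
$$

with the coefficients evaluated at $(h_t(x),h_r(x'))$. If $b_t\in\mathcal V$, then by (b) the right-hand side is $\sum_r[\operatorname{diag}(P_r\mathbf 1)h_t+P'_rh_r]$ with $P_r,P_r'\in\mathcal A$. It lies in $\mathcal V$ by (a). So $b_t(s,\cdot)\in\mathcal V$ for all $s$, which closes the induction. ∎

### 5.2 Local symmetries

A vector $g\in\{\pm1\}^V$ acts on $\mathbb R^d$ coordinatewise. For $U\subset V$, write $g^U=\prod_{a\in U}g_a$.

**Lemma 5.1.** *Let $\mathcal C$ consist of the training cells and a test cell $S$. Suppose that sets $\Gamma_{AB}=\Gamma_{BA}\subset\{\pm1\}^V$, for $A,B\in\mathcal C$, satisfy the following.*

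1. *For $g\in\Gamma_{AB}$ and $C\in\mathcal C$, some $g_C\in\Gamma_{AC}\cap\Gamma_{CB}$ agrees with $g$ on $A\cup B$.*
2. *If $A$ is a training cell and $g\in\Gamma_{AA}$, then $g^A=1$.*
3. *Some $g\in\Gamma_{SS}$ has $g^S=-1$.*

*Then the lazy ODE predicts $0$ on $X_S$ for every recipe.*

*Proof.* Let $X=\bigcup_{A\in\mathcal C}X_A$. Let $\mathcal A$ be the space of matrices satisfying $P(gx,gx')=P(x,x')$ whenever $x\in X_A$, $x'\in X_B$ and $g\in\Gamma_{AB}$.

This space contains $I$, $J$, the Gram matrix and every $\operatorname{diag}(\omega_t)$. It contains $\operatorname{diag}(y_{\rm tr})$ by condition 2. It is clearly closed under transposition and entrywise products. Since $g_C$ permutes $X_C$, condition 1 gives

$$
(PP')(gx,gx')=\sum_{C\in\mathcal C}\sum_{x''\in X_C}P(g_Cx,g_Cx'')\,P'(g_Cx'',g_Cx')=(PP')(x,x').
$$

So $\mathcal A$ is coherent. For $g$ as in condition 3 and $x\in X_S$, Theorem 1 gives $f_T(gx)=f_T(x)$. Lemma 4.1 gives $f_T(gx)=-f_T(x)$. ∎

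**Proof of Theorem 3(i).** Let $S$ be unobserved. Let $\Gamma_{AB}$ consist of the $g$ whose product is $1$ on each training cell among $A$ and $B$. Conditions 2 and 3 are immediate.

Distinct cells of the family share at most one variable. Thus any $C\notin\{A,B\}$ has a variable outside $A\cup B$, and we can choose its sign so that $g_C^C=1$. For $C\in\{A,B\}$, take $g_C=g$. This verifies condition 1. ∎

### 5.3 Proof of Theorem 2(i)

Identify subsets of $V$ with vectors of $\mathbb F_2^V$. Let $\mathcal D$ be the smallest family that contains $\emptyset$ and the training cells, and contains $U+U'$ whenever $U,U'\in\mathcal D$ and $|U+U'|\le3k$.

**Step 1: the prediction vanishes if $S\notin\mathcal D$.** For $|W|\le3k$, the family $\mathcal D_W=\{U\in\mathcal D:U\subset W\}$ is a linear space. Define

$$
\Gamma_{AB}=\{g:\ g^U=1\text{ for all }U\in\mathcal D_{A\cup B}\}.
$$

Take $g\in\Gamma_{AB}$, and put $W=A\cup B$ and $W'=W\cup C$. The character $U\mapsto g^U$ of $\mathbb F_2^W$ is trivial on $\mathcal D_{W'}\cap\mathbb F_2^W=\mathcal D_W$. It therefore extends to a character of $\mathbb F_2^V$ that is trivial on $\mathcal D_{W'}$. This is condition 1 of Lemma 5.1.

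Condition 2 holds because the training cells are in $\mathcal D$. Condition 3 holds because $S$ lies outside the subspace $\mathcal D_S$. Consequently $\mathbf ER^*_{\rm lazy}\ge1-\mathbf P(S\in\mathcal D)$.

**Step 2: a counting bound.** Let $m=\lceil2\log_2q\rceil\le3\log_2q$ and $\theta=n(8m/q)^{k/2}$. The hypothesis gives $\theta\le2^{-k}$, and in particular $2m\le q$.

Reveal the variables of $j\le2m$ independent cells one at a time. Each repeats an earlier variable with conditional probability at most $2m/q$. If the sum of the cells has size at most $r$, there are at most $(kj+r)/2$ distinct variables, and hence at least $(kj-r)/2$ repeats. This has probability at most

$$
2^{kj}(2m/q)^{(kj-r)/2}\le q^{r/2}(8m/q)^{kj/2}.\tag{2}
$$

**Step 3: conclusion.** For $U\in\mathcal D$, let $\operatorname{wt}(U)$ be the least number of training cells with sum $U$. This quantity is subadditive.

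Suppose $S\in\mathcal D$. If $\operatorname{wt}(S)\le m$, then $S$ and some $j\in[1,m]$ training cells sum to zero. Otherwise, consider the first set of weight greater than $m$ in a derivation of $S$. It has size at most $3k$ and is a sum of $j\in(m,2m]$ training cells. By (2) and a union bound,

$$
\mathbf P(S\in\mathcal D)\le(8m/q)^{k/2}\sum_{j\ge1}\theta^j+q^{3k/2}\sum_{j>m}\theta^j\le\tfrac13(8m/q)^{k/2}+\tfrac13q^{-k/2}.
$$

The right-hand side is at most $(24\log_2q/q)^{k/2}$. ∎

### 5.4 Proof of Theorem 2(ii)

By Section 5.1, the passes stay in $\mathbb R^d\oplus\mathbb Re$, so we may take $D=d+1$. Write $h_e=e\cdot h$ and $x_i=x_{S_i}$. Use two disjoint batches $I_0,I_1$ of size $m=\lfloor n/2\rfloor$, and set

$$
N_t(h)=\sum_{i\in I_t}\prod_{a\in S_i}h_a,\qquad A_j=\sum_{i\in I_1}\nabla_jN_0(x_i)\,(x_i^{(j)})^\top,\qquad\nu=\sum_{i\in I_1}N_0(x_i).
$$

Here $\nabla_j$ is the gradient in block $j$. The $q\times q$ matrices $A_j$ have nonnegative entries.

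**Step 1: expansion of the kernel.** Take $\eta_{u,t}=0$ and $\sigma_u=\varepsilon$. Then $K_t=\eta_{v,t}K$, where $K(h,h')=\mathbf E[\rho(\varepsilon g\cdot h)\rho(\varepsilon g\cdot h')]$ and $g$ is a standard Gaussian vector.

Let $c_0=\rho(0)\rho''(0)$, $c_1=\rho'(0)^2$ and $c_k=\rho^{(k)}(0)^2$. As $\varepsilon\to0$, Gaussian integration by parts gives, locally uniformly,

$$
\nabla_2K(h,h')=\varepsilon^2\big(c_1h+c_0h'+o(1)\big).\tag{3}
$$

We also have, locally in $C^1$ as a function of $h$,

$$
\mathbf E_z\,\chi(z)K(h,zx_S)=\varepsilon^{2k}\Big(c_k\prod_{a\in S}h_a+o(1)\Big).\tag{4}
$$

To prove (4), we use the identity

$$
\mathbf E_z\,\chi(z)\,\rho\Big(t_0+\sum_jz_jt_j\Big)=\Big(\prod_{j=1}^kt_j\Big)\,\mathbf E_r\,\rho^{(k)}\Big(t_0+\sum_jr_jt_j\Big),\qquad r\sim\mathrm{Unif}[-1,1]^k.
$$

Applied to the second factor of $K$, it yields a function that is odd in each $g_a$, $a\in S$. We may then antisymmetrize the first factor in the same variables and apply the identity again. The result is $\varepsilon^{2k}\prod_{a\in S}h_a$ times an expectation that tends to $c_k\mathbf E\prod_{a\in S}g_a^2=c_k$, locally in $C^1$ by dominated convergence.

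**Step 2: two gradient steps.** Fix $\beta,\lambda>0$, put $\vartheta=\varepsilon^{2k-2}$, and choose

$$
\eta_{v,0}=\frac{m}{\beta c_k\varepsilon^2},\qquad\eta_{v,1}=\frac{\lambda m}{\beta c_1\varepsilon^{2k}}.
$$

Since $h_0=x$ and $b_0=-\beta ye$, equations (1) and (4) give $F_1=\vartheta(N_0+o(1))e$, locally in $C^1$. The next passes therefore satisfy

$$
\begin{aligned}
h_1(s,x_i)&=x_i+\vartheta\big(sN_0(x_i)+o(1)\big)e,\\
-b_1(s,x_i)/\beta&=(1+o(1))\,e+\vartheta\big((1-s)\nabla N_0(x_i)+o(1)\big),
\end{aligned}
$$

where the last term lies in $\mathbb R^d$. The passes at $zx_i$ are the images of these vectors under the map $\tilde z$ of Lemma 4.1. By (3) and (4),

$$
\begin{aligned}
\mathbf E_z\,z_j\,K\big(h,\tilde zh_1(s,x_i)\big)&=\varepsilon^2\big(c_1\,h^{(j)}\cdot x_i^{(j)}+o(1)\big),\\
\mathbf E_z\,\chi(z)\,K\big(h,\tilde zh_1(s,x_i)\big)&=\varepsilon^{2k}\Big(c_k\prod_{a\in S_i}h_a+c_1sN_0(x_i)\,h_e+o(1)\Big).
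\end{aligned}
$$

In the first line, the $c_0$ term cancels because all the points $\tilde zh_1$ have the same norm. In the second, we integrated (3) along the segment from $zx_i$ to $\tilde zh_1$. This segment is parallel to $e$ and has length $O(\vartheta)$.

Inserting these expansions in (1) shows that $F_2$ converges locally uniformly to the vector field of the system

$$
\partial_sh^{(j)}=\lambda(1-s)A_jh^{(j)},\qquad\partial_sh_e=\lambda\nu s\,h_e+\lambda\frac{c_k}{c_1}N_1(h).
$$

This system is locally Lipschitz and has global solutions, so the flows converge too. With $\tau(s)=s-s^2/2$, we obtain

$$
f_2(x)\xrightarrow[\varepsilon\to0]{}\beta\lambda\frac{c_k}{c_1}\int_0^1e^{\lambda\nu(1-s^2)/2}\,N_1\big(e^{\lambda\tau(s)A_1}x^{(1)},\dots,e^{\lambda\tau(s)A_k}x^{(k)}\big)\,ds.\tag{5}
$$

**Step 3: the matrices $A_j$.** Let $\mu=m^2/q^k$ and fix a small $\delta_0>0$. Let $Y$ be the $q\times q^{k-1}$ matrix that counts the cells of $I_0$, with rows indexed by block $j$.

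Its row sums are binomial with mean $m/q\ge\sqrt\mu$. Its column sums are binomial with mean at most $\sqrt\mu$. Moreover, $\sqrt\mu/\log q$ is large when $C_0$ is large. By Chernoff bounds, the following then hold for all $j$, with probability at least $1-\delta_0$:

- the row sums lie in $(1\pm\delta_0)m/q$;
- the column sums are at most $r=6\sqrt\mu$;
- every variable lies in at most $2m/q$ cells of $I_1$.

Given $Y$, the matrix $A_j$ is a sum of $m$ independent terms. Each is a uniform column of $Y$ times the transpose of an independent uniform basis vector. Hence $\mathbf E[A_j|Y]=mq^{-k}(Y\mathbf 1)\mathbf 1^\top$, which is within $\delta_0\mu$ of $\mu\mathbf 1\mathbf 1^\top/q$ in operator norm.

Since $\|Y\|^2\le2mr/q$ and $\|Y\|_F^2\le mr$, the two matrix variances are at most

$$
m\|Y\|^2/q^{k-1}\le2\mu r\qquad\text{and}\qquad m\|Y\|_F^2/q^k\le\mu r.
$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) applies to independent centered $q\times q$ matrices $Z_i$ with $\|Z_i\|\le r'$ and $\|\sum\mathbf EZ_iZ_i^\top\|,\|\sum\mathbf EZ_i^\top Z_i\|\le\sigma^2$. It states that $\mathbf P(\|\sum Z_i\|\ge t)\le2q\exp(-t^2/(2\sigma^2+2r't/3))$.

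With $r'=2r$ and $t=\delta_0\mu$, this bound is at most $2q\exp(-\delta_0^2\sqrt\mu/36)$. For $C_0$ large, we conclude that with probability at least $1-2\delta_0$, the three properties above hold and

$$
\|A_j/\mu-\mathbf 1\mathbf 1^\top/q\|\le2\delta_0\quad\text{for all }j.
$$

**Step 4: power iteration along the depth.** Work on this event, with $\delta_0$ small. The contour formula for spectral projectors shows that $A_j$ has a simple real eigenvalue $\mu_j>3\mu/4$, and that its other eigenvalues have modulus below $\mu/4$. The projector for $\mu_j$ is $\Pi_j=p_jl_j^\top$, where $p_j=\Pi_j\mathbf 1/\sqrt q$ and $l_j$ are both within $O(\delta_0)$ of $\mathbf 1/\sqrt q$.

Since $\Pi_j=\lim_{t\to\infty}e^{t(A_j-\mu_jI)}$, the vector $p_j$ is nonnegative. It has $O(\delta_0^2q)$ zero entries. At most $O(k\delta_0^2m)<m$ cells of $I_1$ meet such an entry, so $N_1(p_1,\dots,p_k)>0$.

Factor $e^{\lambda\tau(s)\mu_j}$ out of each matrix exponential in (5). The remaining matrices are bounded, and they tend to $\Pi_j$ as $\lambda\to\infty$, uniformly for $s$ away from $0$. The scalar weight is

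$$
\exp\Big(\lambda\Big[\nu(1-s^2)/2+\tau(s)\sum_j\mu_j\Big]\Big).
$$

The bracket has a positive derivative at $s=0$, so the normalized weight concentrates away from $0$. With a suitable $\beta=\beta(\lambda)>0$, the expression (5) thus converges to $\prod_j(\sqrt q\,l_j\cdot x^{(j)})$. The risk of this predictor is

$$
\big|l_1\otimes\dots\otimes l_k-(\mathbf 1/\sqrt q)^{\otimes k}\big|^2=O(k^2\delta_0^2).
$$

The zero predictor is always available, so $\mathbf ER^*_{\rm lazy}\le O(k^2\delta_0^2)+2\delta_0$. Taking $\delta_0$ small completes the proof. ∎

## 6 Proofs for the MLU regime

Define

$$
\psi_S(u)=\mathbf E_z\,\chi(z)\rho(u\cdot zx_S),\qquad\Psi(u)=\frac1n\sum_{i=1}^n\psi_{S_i}(u).
$$

Thus $\Psi(u)$ is the empirical correlation of a unit with the labels.

### 6.1 Decoupling the units

Fix $\varsigma\in\{0,1\}$ and nonnegative numbers $\lambda$ and $(\eta_t,\eta_t')_{t<T}$. Consider the recursion on $\mathbb R^d\times\mathbb R$ given by

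$$
u_{t+1}=u_t+\eta_tv_t\nabla\Psi(u_t),\qquad v_{t+1}=v_t+\eta'_t\Psi(u_t),\qquad(u_0,v_0)\sim\mathcal N(0,I_d)\otimes\mathcal N(0,\varsigma^2).\tag{6}
$$

**Lemma 6.1.** *For every $\delta>0$ there is a recipe with $T+1$ steps, having $\sigma_v>0$ exactly when $\varsigma=1$, with the following property. For $\alpha=1$, every design of size $n$ and all $L,M$, with probability at least $1-\delta$,*

$$
\max_S\max_{x\in X_S}\Big|\hat f_{T+1}(x)-\frac{\lambda}{LM}\sum_{j,\ell}\Psi(u_T^{j,\ell})\,\rho(u_T^{j,\ell}\cdot x)\Big|\le\delta,
$$

*where the $u_T^{j,\ell}$ are independent copies of $u_T$. On $X_S$, the subtracted term has expectation $c(S)y(x)$, where*

$$
c(S)=\lambda\,\mathbf E[\Psi(u_T)\psi_S(u_T)].\tag{7}
$$

*Proof.* Use full batches, $\sigma_u=1$, $\sigma_v=\varsigma\varepsilon^2$ and $\beta=1/\varepsilon$. For $t<T$, take $\eta_{u,t}=\eta_t/\varepsilon$ and $\eta_{v,t}=\varepsilon^3\eta_t'$. For the last step, take $\eta_{u,T}=0$ and $\eta_{v,T}=\varepsilon^2\lambda$.

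Write the output weights as $\varepsilon^2\tilde v$ and the backward pass as $\tilde b/\varepsilon$. The first $T$ updates of $(u,\tilde v)$ then contain no explicit $\varepsilon$. If the passes are replaced by $\hat h=x$ and $\tilde b=-y(x)e$, these updates reduce to (6) with $v=e\cdot\tilde v$, and the other coordinates stay fixed. Call the resulting weights *ideal*.

Let $W=1+|u_0|+|\tilde v_0|$ for each unit, and fix $p$ large in terms of $T$. By Markov's inequality, with probability at least $1-\delta$ the average of $W^p$ over the units is at most $\mathbf EW^p/\delta$. On this event, all constants below are independent of $L$, $M$ and $\varepsilon\le1$.

We show by induction on $t\le T$ that $\hat h_t^\ell=x+O(\varepsilon^2)$ and $\tilde b_t^\ell=-ye+O(\varepsilon)$. Suppose this holds before time $t$. The update maps have polynomially bounded derivatives, so each unit is within $O(\varepsilon)\operatorname{poly}(W)$ of its ideal value at time $t$.

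Layer $\ell$ therefore moves a point $h$ by at most $\varepsilon^2r_\ell(1+|h|)$, and its Jacobian is within $\varepsilon^2r_\ell$ of the identity, where $\sum_\ell r_\ell=O(1)$. Grönwall's lemma gives the forward estimate. It implies $\hat f_t=O(\varepsilon)$, and the backward estimate follows.

After the last step, each output weight equals $\varepsilon\lambda\Psi(u_T)e+O(\varepsilon^2)\operatorname{poly}(W)$. The same argument gives $\hat h^\ell_{T+1}=x+O(\varepsilon)$. Summing the layer increments yields the claimed formula with error $O(\varepsilon)$. There are finitely many designs, so one small $\varepsilon$ works for all of them.

Finally, $\Psi(zu)=\chi(z)\Psi(u)$, so (6) commutes with $(u,v)\mapsto(zu,\chi(z)v)$. The law of $u_T$ is thus invariant under $z$, which gives (7). ∎

By Proposition 2.1 and the law of large numbers, $R^*_{\rm MLU}\le\mathbf E_S(c(S)-1)^2$ for every $c$ of the form (7).

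### 6.2 Proof of Theorem 2(iii)

The lower bound follows from Lemma 4.1, because at most $n$ variables of the first block are observed.

For the upper bound, let $\bar\psi_S$ and $\bar\Psi$ be defined like $\psi_S$ and $\Psi$, with $\max(t,0)$ in place of $\rho$. They differ from $\psi_S$ and $\Psi$ by at most $B_0$.

**Step 1: a sharp bound for one unit.** We use the identities

$$
\max(t,0)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos rt}{r^2}\,dr,\qquad \mathbf E_z\,\chi(z)e^{i\sum_jz_jt_j}=\prod_j(i\sin t_j).
$$

For even $k$ they give

$$
\bar\psi_S(u)=\frac{(-1)^{k/2+1}}{\pi}\int_0^\infty\prod_{a\in S}\sin(ru_a)\,\frac{dr}{r^2}.
$$

Let $\kappa=\frac1\pi\int_0^\infty r^{-2}\sin^kr\,dr$ and $\gamma=\kappa/\sqrt d$. The AM–GM inequality gives $|\bar\psi_S(u)|\le\frac\kappa k\sum_{a\in S}|u_a|$. It follows that

$$
\mathbf E_S\,\bar\psi_S(u)^2\le\gamma^2|u|^2,\qquad\text{while}\qquad|\bar\Psi(u)|=\gamma|u|\quad\text{for }u\in\mathbb R\mathbf 1.
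$$

Restricting the integral to $[\frac\pi2-k^{-1/2},\frac\pi2]$, where $\sin^k\ge1/2$, shows that $\kappa\ge1/(16\sqrt k)$.

Let $\Delta=\sup_{|u|\le1}|\bar\Psi(u)-\mathbf E_S\bar\psi_S(u)|$. For each $z$, symmetrization and contraction each cost a factor $2$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The Rademacher average of the linear class is at most $\sqrt{k/n}$. Thus $\mathbf E\Delta\le4\sqrt{k/n}$, and

$$
2\,\mathbf E\Delta/\gamma\le128\sqrt{k^3q/n}.
$$

It remains to prove that $R^*_{\rm MLU}\le2\Delta/\gamma$ for each fixed design.

**Step 2: passage to a flow.** In (6), take $\eta_0=0$ and $\eta_0'=1/\gamma$, followed by equal small steps. With $\theta=(u,v)$ and $\mathcal E(\theta)=v\Psi(u)$, this is the Euler scheme for

$$
\dot\theta=\nabla\mathcal E(\theta),\qquad\theta(0)=\big(u_0,\ v_0+\Psi(u_0)/\gamma\big).
$$

This vector field is smooth with linear growth. By dominated convergence, we may replace $u_T$ in (7) by $u(t)$, for any $t\geq 0$. Assumption 2 gives

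$$
|\theta\cdot\nabla\mathcal E(\theta)-2\mathcal E(\theta)|\le B_0|\theta|.
$$

**Step 3: some units grow at a rate close to $\gamma$.** We adapt the margin monotonicity argument of Lyu and Li (2020). The selection of units by their growth rate also appears in Maennel et al. (2018) and Chizat and Bach (2020).

Fix $\gamma'\in(0,\gamma)$, and let $r=|\theta|$ and $Q=\mathcal E/r^2$. As long as $Q\ge\gamma'/2$ and $r>B_0/\gamma'$, we have $\dot r\ge\gamma'r-B_0>0$. Since $\dot{\mathcal E}=|\dot\theta|^2\ge\dot r^2$, we also have

$$
\dot Q\ge\frac{\dot r}{r^3}\,(r\dot r-2\mathcal E)\ge-B_0\frac{\dot r}{r^2},\qquad\text{so}\qquad Q(t)\ge Q(0)-\frac{B_0}{r(0)}.
$$

Consider the open set of initial points with $Q-B_0/r>\gamma'/2$ and $r>B_0/\gamma'$. Starting there, the two conditions persist forever, and $r(t)\ge(r(0)-B_0/\gamma')e^{\gamma't}$.

This set has positive probability. Indeed, the support of $\theta(0)$ contains every point $(u,\Psi(u)/\gamma)$, and by Step 1, $Q\to\gamma/2$ at these points as $u\to\infty$ along $\mathbf 1$. Hence $m(t)=\mathbf E|\theta(t)|^2$ satisfies $\liminf t^{-1}\log m(t)\ge2\gamma$.

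**Step 4: the large units are well correlated.** By Step 3, there is a sequence of times along which $m\to\infty$ and $\dot m/m\ge2\gamma-o(1)$. All limits below are taken along it.

Put $\nu=\mathbf E|u|^2$ and $p^2=\mathbf E\bar\Psi(u)^2/\nu$, with $0\le p\le\kappa$. By Step 2 and the Cauchy–Schwarz inequality,

$$
\dot m=4\,\mathbf E[v\bar\Psi(u)]+O(\sqrt m)\le4p\sqrt{\nu(m-\nu)}+O(\sqrt m).
$$

It follows that $p\ge\gamma-o(1)$ and that $\nu\to\infty$.

Choose $\lambda=1/(\gamma p\nu)$. Then $c(S)=\bar c(S)+o(1)$, where $\bar c(S)=\lambda\mathbf E[\bar\Psi(u)\bar\psi_S(u)]$. Step 1 and the Cauchy–Schwarz inequality give

$$
\mathbf E_S\,\bar c(S)^2\le\lambda^2(p^2\nu)(\gamma^2\nu)=1,\qquad\mathbf E_S\,\bar c(S)\ge\lambda(p^2\nu-\Delta p\nu)=\frac{p-\Delta}{\gamma}.
$$

Therefore $\mathbf E_S(c(S)-1)^2\le2\Delta/\gamma+o(1)$, as required. ∎

### 6.3 Proof of Theorem 3(ii)

**Step 1: expansion in the learning rate.** For $\rho=\sin$ and $k=3$, we have $\psi_S(u)=-\prod_{a\in S}\sin u_a$. Apply Lemma 6.1 with $T=1$, $\varsigma=1$ and $\eta_0=\eta$. The variable $v_0$ is symmetric and independent of $u_0$, so Taylor's formula gives

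$$
\frac{c(S)}\lambda=\mathbf E[\Psi\psi_S]+\frac{\eta^2}{2}\,\mathbf E\big[\nabla\Psi^\top\nabla^2(\Psi\psi_S)\nabla\Psi\big]+O(\eta^4),
$$

where all functions are evaluated at $u_0$. The constant is absolute, because $|\nabla\Psi|_\infty\le1$ and $\Psi\psi_S$ is an average of products of six sines.

Let $S=(a_1,a_2,a_3)$ be unobserved. The first expectation vanishes by oddness. The second is an average, over ordered triples $(A,B,C)$ of training cells, of

$$
\sum_{a,b\in V}\mathbf E\big[\partial_a\psi_A\,\partial_b\psi_B\,\partial_a\partial_b(\psi_C\psi_S)\big].
$$

The integrand is odd in each variable of $A+B+C+S$. Only triples with $A+B+C=S$ contribute.

For such a triple, the four cells are distinct, and each pair shares exactly one variable. Thus $\{A,B,C\}$ is one of the $q-1$ disjoint triples

$$
\{(a_1,a_2+t,a_3+t),\ (a_1+t,a_2,a_3+t),\ (a_1+t,a_2+t,a_3)\},\qquad t\ne0.
$$

The nonzero terms have $a\in A\cap(C\cup S)$ and $b\in B\cap(C\cup S)$, so there are four of them. Each is the expectation of two squared cosines and four squared sines of independent standard Gaussians.

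Let $\sigma=\mathbf E\sin^2g\in(0,1)$ for $g\sim\mathcal N(0,1)$. Let $N(S)$ count the ordered triples of sample indices whose cells form one of the triples above. We have shown that

$$
\frac{c(S)}{\lambda}=2\eta^2\sigma^4(1-\sigma)^2\,\frac{N(S)}{n^3}+O(\eta^4).\tag{8}
$$

**Step 2: concentration.** Write $N(S)=6\sum_{t\ne0}Y_t$, where $Y_t$ is the product of the multiplicities in the design of the three cells indexed by $t$. The multinomial factorial moments give, for $n\le q^2$ and $t\ne t'$,

$$
\mathbf EY_t=\frac{n(n-1)(n-2)}{q^6},\qquad\mathbf EY_t^2\le8\,\mathbf EY_t,\qquad\operatorname{Cov}(Y_t,Y_{t'})\le0.
$$

For $n=\lceil C_0q^{5/3}\rceil$ and $q$ large, the variance of $N(S)/\mathbf EN(S)$ is therefore $O(C_0^{-3})$. Also $\mathbf EN(S)/n^3\sim6q^{-5}$.

**Step 3: conclusion.** Choose

$$
\eta=q^{-3},\qquad\lambda=\frac{n^3}{2\eta^2\sigma^4(1-\sigma)^2\,\mathbf EN(S)}=O(q^{11}).
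$$

By (8), $c(S)=N(S)/\mathbf EN(S)+O(1/q)$ on unobserved cells. The test cell is observed with probability at most $n/q^2\to0$.

Since $|\Psi\rho|\le1$, the average in Lemma 6.1 has standard deviation at most $\lambda/\sqrt{LM}=O(q^{-1/2})$, given the design. Apply that lemma with $\delta/4$, and use Chebyshev's inequality for this average and for $N(S)$. Taking first $C_0$ and then $q$ large proves the claim. ∎

## A Appendix: proof of Proposition 2.1

At step $t$, layer $\ell$ is the map $\mathrm{id}+\Xi_\ell+G_\ell/L$, where

$$
\Xi_\ell=\frac{\alpha}{LM}\sum_j\phi(\cdot,\xi^{j,\ell}),\qquad G_\ell=\frac1M\sum_j\phi_{1/\alpha}(\cdot,\xi^{j,\ell},\hat\zeta_t^{j,\ell}).
$$

We factor out the untrained network, as in the decomposition of stochastic flows (Kunita, 1990). All $C^r$ norms are taken on fixed balls, enlarged when maps are composed.

**Step 1: the untrained network.** Let $\Phi_\ell=(\mathrm{id}+\Xi_\ell)\circ\dots\circ(\mathrm{id}+\Xi_1)$ and $\vartheta=\alpha/\sqrt{LM}\to0$.

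The fields $\Xi_\ell$ are independent and centered. For every $p$, the $L^p$ norm of $\Xi_\ell(h)$ is $O(\vartheta L^{-1/2})(1+|h|)$, and that of each of its derivatives is $O(\vartheta L^{-1/2})$.

For fixed $h$, the sequence $D^r(\Phi_\ell-\mathrm{id})(h)$ is thus a martingale. By the chain rule, its increments are linear in the top-order derivative and polynomial in the lower ones. Burkholder's inequality, Grönwall's lemma and induction on $r$ bound the $L^p$ norm of its maximum by $O(\vartheta)$, locally uniformly in $h$. Integrating in $h$ and using the Sobolev embedding gives

$$
\max_\ell\|\Phi_\ell-\mathrm{id}\|_{C^3}\to0\quad\text{in probability}.
$$

**Step 2: the trained part.** Assume inductively that the passes at all steps before $t$ converge in probability, uniformly in depth.

The increment $\hat\zeta_t^{j,\ell}$ is a smooth function of $1/\alpha$ and of those passes at layer $\ell$. Its derivatives are polynomially bounded in $\xi^{j,\ell}$. It therefore differs from the copy of $\zeta_t(\ell/L)$ built from $\xi^{j,\ell}$ by $o_{\mathbf P}(1)\operatorname{poly}(|\xi^{j,\ell}|)$, uniformly over the units.

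So, up to an error that vanishes in the norm $L^{-1}\sum_\ell\|\cdot\|_{C^1}$, the $G_\ell$ are independent fields with means $F_t(\ell/L,\cdot)$ and bounded moments of all orders. The law of large numbers, Doob's inequality and the Sobolev embedding give, with probability tending to one,

$$
\frac1L\sum_\ell\|G_\ell\|_{C^2}^2=O(1),\qquad\max_\ell\Big\|\frac1L\sum_{r\le\ell}G_r-\int_0^{\ell/L}F_t(s,\cdot)\,ds\Big\|_{C^1}=o(1).\tag{9}
$$

**Step 3: conclusion.** By Step 1, each $\Phi_\ell$ has a local inverse that is close to the identity in $C^2$. By (9), $\max_\ell\|G_\ell\|_{C^2}/L\to0$. Taylor's formula then gives

$$
\Phi_\ell^{-1}\circ(\mathrm{id}+\Xi_\ell+G_\ell/L)\circ\Phi_{\ell-1}=\mathrm{id}+\tilde G_\ell/L,\qquad\|\tilde G_\ell-G_\ell\|_{C^1}\le o_{\mathbf P}(1)\,(1+\|G_\ell\|_{C^2})^2.
$$

Iterate the maps $\mathrm{id}+\tilde G_\ell/L$ from $x$, together with their Jacobians. Stop when they leave a ball that contains the limiting trajectory and its Jacobian in its interior.

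By the first bound in (9), the interpolated iterates are uniformly $\frac12$-Hölder in $\ell/L$. By the second bound, applied on the intervals of a fine fixed partition, every limit point solves $\partial_sh=F_t(s,h)$ and its variational equation. Uniqueness gives convergence and shows that the stopping does not occur.

Composing with $\Phi_\ell$ proves the convergence of $\hat h_t^\ell(x)$ and of its Jacobian $\hat J^\ell$, whose limit is invertible. The backward pass equals $(\hat J^L(\hat J^\ell)^{-1})^\top\hat b_t^L$, so it converges as well. This closes the induction. ∎
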